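\documentclass[11pt,oneside]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theo}{Theorem}[section]
\newtheorem{Cor}[theo]{Corollary}
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{notation}[theo]{Notation}
\newtheorem{Prop}[theo]{Proposition}
\newtheorem{rem}[theo]{Remark}
\newcommand{\inner}[2]{\left\langle #1, #2 \right\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\title[The price of a frozen connectivity matrix]{The price of a frozen connectivity matrix in stochastic linear recurrent neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We ask how much a stochastic linear recurrent neural network with a trained pre-processing map loses when its connectivity matrix is drawn at random instead of being trained. We show that the hypothesis class of a wide Gaussian reservoir of gain $g$ converges to a deterministic convex set described by linear matrix inequalities, and that local minima of smooth convex risks become global. For $g\leq 1$, a single such reservoir reproduces every network whose connectivity matrix has norm at most $g$, provided that its input may be $8$ times stronger. This factor is independent of the gain, the time horizon and all dimensions. No such factor exists for $g>1$. At $g=1$, we identify the class over long horizons up to a constant, and give a task that the reservoir solves almost optimally while every dissipative network stays near chance level.
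\end{abstract}
\maketitle

\section{Introduction}
A recurrent neural network (RNN) compresses a data stream into a hidden state from which a decision is read. In reservoir computing, the matrix that drives this compression is drawn at random and never modified. Bartolomaeus, Boutaib, Nestler and Rauhut \cite{BBNR} study a linear version of this scheme with two distinctive features: the neurons are noisy, and the pre-processing map is trained together with the read-out. They bound the estimation error of the resulting path classifiers. Their model raises three further questions:
\begin{itemize}
\item Which classifiers does one random reservoir give access to, once its pre-processing map is trained?
\item Joint training of the two maps is not a convex problem. Does it create bad local minima?
\item What is lost by not training the connectivity matrix as well?
\end{itemize}
The last question is our main concern. Without noise, a read-out can amplify an arbitrarily faint trace of the input. With noise it cannot, and the natural measure of the loss is the factor by which the input of the reservoir must be strengthened to match a trained network. We prove that this factor is at most $8$ for all gains up to the edge of stability, and that it is unbounded beyond. We work under the following assumptions.
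\begin{itemize}
\item The activation function is the identity and the noise is isotropic.
\item The reservoir has independent Gaussian entries of variance $g^2/n$. The width $n$ tends to infinity before any other limit is taken, and we give no rate in $n$.
\item The competing networks have any width and any connectivity matrix of norm at most $g$, chosen with full knowledge of the task.
\end{itemize}

Let us place these results in the literature. Wide reservoirs with an \emph{untrained} pre-processing map are analysed in \cite{HS, CWSA, Boutaib}. The optimisation of this map for classification is proposed in \cite{NKDGRH}, and the training of the connectivity of noisy linear networks is studied in \cite{VR}. Without noise, random reservoirs have strong approximation properties \cite{GGO}. Closest to our main result, Li, Fong and Ti\v{n}o \cite{LFT} use unitary dilations to simulate any noiseless contractive linear reservoir with cycle reservoirs. We also start from a dilation, but it accumulates noise and by itself gives only the factor $\sqrt{(1+g)/(1-g)}$, which diverges as $g\to1$. The effect of the connectivity and of the input direction on the signal-to-noise ratio is the subject of the Fisher memory theory of Ganguli, Huh and Sompolinsky \cite{GHS}, continued in \cite{Tino, Lee}. That theory evaluates one input direction at a time, whereas we compare whole hypothesis classes. Finally, norms of polynomials in a large Gaussian matrix, or in its free limit, are estimated in \cite{KS, CGT}, and variational formulas for norms of free operators go back to \cite{Lehner}. We are not aware of an earlier simulation theorem for a noisy random reservoir whose cost is independent of the memory time.

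Section \ref{sec:setup} reduces the problem to the comparison of sets of filters. Section \ref{sec:wide} determines the limiting set and deals with local minima. Section \ref{sec:approx} contains the main result, Theorem \ref{thm:main}. Section \ref{sec:critical} examines the gain $g=1$ over long horizons, where we show that
\begin{itemize}
\item up to a factor $\sqrt{13}$, the filters are oscillations whose envelope varies on a time scale proportional to the age of the input,
\item the factor $8$ improves to $\sqrt2$,
\item no finite factor allows the competing networks to simulate the reservoir in return.
\end{itemize}

\section{The learning setup}\label{sec:setup}
\subsection{The network and its filters}
Fix $T,\sigma,\Lambda>0$ and an integer $r\geq1$. As in \cite{BBNR}, a continuous path $x:[0,T]\to\R^r$ is labelled by $H_{u,\omega,b}(x)=\mathrm{sign}(\inner{y(T)}{\omega}+b)$, where
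\[
\mathrm{d}y(t)=\big((W-I)y(t)+ux(t)\big)\mathrm{d}t+\sigma\,\mathrm{d}B(t),\qquad y(0)=0 .
\]
Here $W\in\R^{n\times n}$ and $B$ is an $n$-dimensional Brownian motion. The tunable parameters are $\omega\neq0$, $b\in\R$ and $u\in\R^{n\times r}$, subject to the bound $\|u\|\leq\Lambda$ on the spectral norm. We write $\rho=\Lambda/\sigma$ and $\check x(t)=x(T-t)$. All Hilbert spaces are real and separable, and $\R^{n\times r}$ is identified with a space of operators.

\begin{notation}
For a bounded operator $M$ on a Hilbert space $E$, let $\K_T(M)\subset L^2([0,T],\R^r)$ be the set of \emph{filters}
\[
k(t)=u^*e^{t(M-I)}\omega,\quad\text{where}\quad u:\R^r\to E,\quad \|u\|\leq1,\quad \int_0^T\|e^{t(M-I)}\omega\|^2\mathrm{d}t\leq1 .
\]
\end{notation}
By rescaling $u$, one may require equality in the last condition. If $z(t)=e^{t(W^\top-I)}\omega$, then $\inner{y(T)}{\omega}$ is Gaussian with mean $\inner{u^\top z}{\check x}_{L^2}$ and variance $\sigma^2\|z\|_{L^2}^2$. The label probabilities available to the network are therefore exactly
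\begin{equation}\label{eq:label}
\mathbb{P}(H(x)=1)=\Phi\big(\rho\inner{k}{\check x}_{L^2}+\beta\big),\qquad k\in\K_T(W^\top),\quad \beta\in\R,
\end{equation}
where $\Phi$ is the standard Gaussian distribution function. Given a distribution of labelled paths $(x,v)$, the risk is $R(H)=\mathbb{P}(H(x)\neq v)$.

We will often use the Poisson weights $\pi_j(t)=e^{-t}t^j/j!$. They satisfy $\sum_j\pi_j(t)=\int_0^\infty\pi_j=1$, so that by Jensen's inequality
\begin{equation}\label{eq:poisson}
e^{t(M-I)}=\sum_{j\geq0}\pi_j(t)M^j\qquad\text{and}\qquad \int_0^\infty\Big\|\sum_{j\geq 0}\pi_j(t)\chi_j\Big\|^2\mathrm{d}t\leq\sum_{j\geq0}\|\chi_j\|^2
\end{equation}
for any sequence of vectors $(\chi_j)$.

\subsection{Gaussian reservoirs and their models}
Let $G_n\in\R^{n\times n}$ have independent centred Gaussian entries of variance $1/n$. The \emph{Gaussian reservoir of gain} $g>0$ is $W_n=gG_n^\top$. The experiments of \cite{BBNR} use $g=0.9$.

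\begin{notation}
A \emph{model} is an operator $C=L_1+L_2^*$, where $L_1$ and $L_2$ are isometries of a Hilbert space with orthogonal ranges. We denote by $\K_{g,T}$ the $L^2$-closure of the union of the sets $\K_T(gC)$ over all models $C$.
\end{notation}

The basic example lives on the Fock space $\mathcal F$. Its orthonormal basis consists of the words in the letters $1$ and $2$, including the empty word $\Omega$. If $\ell_i$ prepends the letter $i$, then $c=\ell_1+\ell_2^*$ is Voiculescu's circular operator. Put $\tau(X)=\inner{\Omega}{X\Omega}$. We use the following known facts, in which $P$ is a non-commutative polynomial.
\begin{enumerate}
\item[(F1)] The state $\tau$ is a faithful trace on the $C^*$-algebra generated by $c$. For a monomial $P$ in $c$ and $c^*$, one has $\tau(cP)=\sum_{P=P_1c^*P_2}\tau(P_1)\tau(P_2)$ \cite{VDN, NS}.
\item[(F2)] Almost surely, for every $P$, one has $\frac1n\mathrm{Tr}\,P(G_n,G_n^\top)\to\tau(P(c,c^*))$ and $\|P(G_n,G_n^\top)\|\to\|P(c,c^*)\|$. This is Schultz's real version \cite{Schultz} of the theorem of Haagerup and Thorbj{\o}rnsen.
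\item[(F3)] Every model satisfies $\|P(C,C^*)\|\leq\|P(c,c^*)\|$, because $(\ell_1,\ell_2)$ is the universal pair of isometries with orthogonal ranges \cite{Cuntz}.
\item[(F4)] If operators $R_1,R_2$ on $E$ satisfy $R_1R_1^*+R_2R_2^*\leq I$, there are isometries $L_1,L_2$ with orthogonal ranges on a larger space such that $L_i^*|_E=R_i^*$ \cite{Popescu}.
\item[(F5)] If an operator $Y$ on $E$ satisfies $Y+Y^*\leq0$, there is a strongly continuous orthogonal group $(U_t)$ on a larger space such that $P_EU_t|_E=e^{tY}$ for $t\geq0$, where $P_E$ is the orthogonal projection onto $E$ \cite{SNF}.
\end{enumerate}
The real forms of (F3)--(F5) follow from the complex ones by complexification.

\section{The hypothesis class of a wide reservoir}\label{sec:wide}
In this section $g$, $T$ and $r$ are fixed. We write
\[
A_n=\int_0^Te^{t(W_n-I)}e^{t(W_n^\top-I)}\mathrm{d}t,\qquad \mathcal P_n=\{(u,\omega):\ \|u\|\leq1,\ \omega^\top A_n\omega=1\},
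\]
and $k_{u,\omega}(t)=u^\top e^{t(W_n^\top-I)}\omega$. Models have norm at most $2$, and almost surely $\|G_n\|\leq3$ for large $n$. Given $\|M\|\leq3$, let $z(t)=e^{t(gM-I)}\omega$ and $z^N(t)=\sum_{j\leq N}g^j\pi_j(t)M^j\omega$. Since $\|z(t)\|\geq e^{-(1+3g)t}\|\omega\|$, we have
\begin{equation}\label{eq:trunc}
\|z-z^N\|_{L^2}\leq\gamma_N\|z\|_{L^2},\qquad \gamma_N=O\Big(\frac{(3gT)^{N+1}}{(N+1)!}\Big),
\end{equation}
uniformly in $M$ and $\omega$.

\subsection{Convergence to a convex set}
\begin{theo}\label{thm:limit}
The set $\K_{g,T}$ is convex and compact, and almost surely $\K_T(W_n^\top)\to\K_{g,T}$ in the Hausdorff distance of $L^2$. Moreover, almost surely, for every $\varepsilon>0$ and $d\in\mathbb N$ the following holds for all large $n$. For every subspace $V\subset\R^n$ of dimension at most $d$, every element of $\K_{g,T}$ is within $\varepsilon$ of some $k_{u,\omega}$, where $(u,\omega)\in\mathcal P_n$ and both $\omega$ and the range of $u$ are orthogonal to $V$.
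\end{theo}
\begin{proof}
A direct sum of models is a model. Taking $\omega=(\sqrt{p}\,\omega_1,\sqrt{1-p}\,\omega_2)$ and $u=(\sqrt p\,u_1,\sqrt{1-p}\,u_2)$ in such a sum proves convexity. Compactness follows from \eqref{eq:trunc}.

We first study the Gram matrices $\Gamma(M,\omega)=(\inner{M^i\omega}{M^j\omega})_{0\leq i,j\leq N}$ for a fixed $N$ and unit vectors $\omega$. Let $\mathcal G_n$ be the set of those obtained from $M=G_n$, and let $\mathcal G$ be the closure of the set of those obtained from models. Direct sums show that the compact set $\mathcal G$ is convex. For a symmetric matrix $S$, put $P_S(M)=\sum_{i,j}S_{ij}M^{*i}M^j$, so that
\[\mathrm{Tr}(S\,\Gamma(M,\omega))=\inner{\omega}{P_S(M)\omega}.\]
Apply (F2) and (F3) to $P_S$ plus a large constant. We find that the support function of $\mathcal G$ is $h(S)=\max\mathrm{spec}\,P_S(c)$, and that the support functions of $\mathcal G_n$ converge to $h$. They are uniformly Lipschitz, so they converge uniformly on the unit sphere. Hence
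\begin{equation}\label{eq:outer}
\sup_{\Gamma\in\mathcal G_n}\mathrm{dist}(\Gamma,\mathcal G)\longrightarrow0 .
\end{equation}

For the reverse approximation, let $\eta>0$. By Straszewicz's theorem \cite[Theorem 18.6]{Rock}, there are exposed points $\Gamma_1,\dots,\Gamma_m$ of $\mathcal G$ whose convex hull is $\eta$-dense in $\mathcal G$. Let $S_l$ expose $\Gamma_l$. By compactness and \eqref{eq:outer}, there is $\delta>0$ such that, for large $n$, every unit vector $\omega_l$ in the spectral subspace of $P_{S_l}(G_n)$ for $(h(S_l)-\delta,\infty)$ satisfies $\|\Gamma(G_n,\omega_l)-\Gamma_l\|\leq\eta$. By (F2) and the faithfulness of $\tau$, the dimension of this subspace tends to infinity. We can thus choose $\omega_1,\dots,\omega_m$ successively so that the spaces $\mathrm{span}\{G_n^j\omega_l:j\leq N\}$ are orthogonal to $V$ and to one another, since this imposes a bounded number of linear conditions. For any probability vector $(p_l)$,
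\[
\Gamma\Big(G_n,\sum_l\sqrt{p_l}\,\omega_l\Big)=\sum_lp_l\,\Gamma(G_n,\omega_l).
\]
So every point of $\mathcal G$ is within $2\eta$ of some $\Gamma(G_n,\omega)\in\mathcal G_n$ with $G_n^j\omega\perp V$ for all $j\leq N$.

It remains to pass from Gram matrices to filters. Every filter can be written $u^*z/\|z\|_{L^2}$ with $\|\omega\|=1$. Suppose that $(M,\omega)$ and $(M',\omega')$ have Gram matrices $\Gamma$ and $\Gamma'$. Polar decomposition gives partial isometries $\Pi$ and $\Pi'$ with $M^j\omega=\Pi\Gamma^{1/2}e_j$ and $(M')^j\omega'=\Pi'(\Gamma')^{1/2}e_j$. The contraction $u'=\Pi'\Pi^*u$ takes its values in $\mathrm{span}\{(M')^j\omega':j\leq N\}$, and
\[
\|(u')^*(M')^j\omega'-u^*M^j\omega\|\leq\|(\Gamma')^{1/2}-\Gamma^{1/2}\|,\qquad j\leq N.
\]
Furthermore, $\|z^N\|_{L^2}^2$ is a linear function of $\Gamma$, and $\|z\|_{L^2}$ is bounded below. By \eqref{eq:trunc}, the two normalised filters are $\varepsilon$-close if we first take $N$ large and then $\|\Gamma-\Gamma'\|$ small. Applying this in both directions completes the proof.
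\end{proof}

\begin{rem}
Mixing vectors with orthogonal orbits is also the mechanism behind the convexity of the joint essential numerical range \cite{LP}.
\end{rem}

\subsection{An interpretation via partial signatures}
The models can be eliminated from the description of the limit. For a matrix $\Gamma$ indexed by $\{0,\dots,N\}^2$, let $\Gamma_-=(\Gamma_{ij})_{i,j<N}$ and $\Gamma_+=(\Gamma_{i+1,j+1})_{i,j<N}$. For $Z\in\R^{(N+1)\times N}$, let $Z_-=(Z_{ij})_{i,j<N}$ and $Z_+=(Z_{i+1,j})_{i,j<N}$.

\begin{Prop}\label{prop:lmi}
A symmetric matrix $\Gamma$ is the Gram matrix of $\omega,C\omega,\dots,C^N\omega$ for some model $C$ and some vector $\omega$ if and only if there is $Z$ such that
\begin{equation}\label{eq:lmi}
\begin{pmatrix}\Gamma&Z\\ Z^\top&\Gamma_-\end{pmatrix}\geq0\qquad\text{and}\qquad
\begin{pmatrix}\Gamma_-&Z_-^\top\\ Z_-&Z_++Z_+^\top-\Gamma_+\end{pmatrix}\geq0 .
\end{equation}
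\end{Prop}
\begin{proof}
The first inequality says that its matrix is the Gram matrix of some vectors $v_0,\dots,v_N$, $s_0,\dots,s_{N-1}$. Let $\Pi$ be the projection onto the span of the $s_j$. Minimising the second quadratic form over its first block of variables, we see that the second inequality says
\begin{equation}\label{eq:douglas}
\Big\|\sum_{j<N}\alpha_j(v_{j+1}-s_j)\Big\|\leq\Big\|(I-\Pi)\sum_{j<N}\alpha_jv_j\Big\|\qquad\text{for all }\alpha\in\R^N .
\end{equation}
Given a model, take $v_j=C^j\omega$ and $s_j=L_1v_j$. Then $v_{j+1}-s_j=L_2^*v_j=L_2^*(I-\Pi)v_j$, which gives \eqref{eq:douglas}.

Conversely, assume \eqref{eq:lmi}. The families $(s_j)_{j<N}$ and $(v_j)_{j<N}$ have the same Gram matrix, so there is a partial isometry $R_1$ with $R_1v_j=s_j$ and $R_1R_1^*=\Pi$. By \eqref{eq:douglas}, there is a contraction $R_2$ with $R_2^*\Pi=0$ and $R_2^*v_j=v_{j+1}-s_j$. Thus (F4) applies. The projection of $L_1v_j$ onto the original space is $s_j$, which has the same norm as $v_j$. Hence $L_1v_j=s_j$ and $(L_1+L_2^*)v_j=v_{j+1}$.
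\end{proof}

\begin{Cor}
As $N\to\infty$, the set $\K_{g,T}$ is within Hausdorff distance $O(\gamma_N)$ of the set of functions $\sum_{j\leq N}g^j\pi_j(t)\theta_j$, where $\theta=(\theta_0,\dots,\theta_N)\in\R^{r\times(N+1)}$ and there are $\Gamma,Z$ satisfying \eqref{eq:lmi} and
\[
\theta^\top\theta\leq\Gamma,\qquad \sum_{i,j\leq N}g^{i+j}\,\Gamma_{ij}\int_0^T\pi_i\pi_j\leq1 .
\]
\end{Cor}
\begin{proof}
A contraction $u$ with $u^*v_j=\theta_j$ exists exactly when $\theta^\top\theta\leq\Gamma$. The last sum is $\|z^N\|_{L^2}^2$. We conclude by \eqref{eq:trunc}.
\end{proof}

The inner product of such a function with $\check x$ is
\[\sum_{j\leq N}g^j\inner{\theta_j}{\int_0^T\frac{(T-s)^j}{j!}e^{s-T}x(s)\mathrm{d}s}.\]
This is a linear functional of the partial signature, in the sense of \cite{BBNR}, of the discounted path $e^{s-T}x(s)$. Training a wide reservoir therefore amounts to fitting such a functional under semidefinite constraints whose size does not depend on the width.

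\subsection{Local minima}
Call $F:L^2([0,T],\R^r)\times\R\to\R$ \emph{regular} if it is differentiable and its gradient is bounded by $1$ and $1$-Lipschitz. For paths bounded in $L^2$, the true and empirical risks of the logistic loss and of the binary loss are constant multiples of regular functions of $(k,\beta)$.

\begin{theo}\label{thm:local}
Almost surely, there are $\varepsilon_n\to0$ with the following property. If $F$ is regular and $(u,\omega,\beta)$ is a local minimiser of $F(k_{u,\omega},\beta)$ on $\mathcal P_n\times\R$, then
\[
\inner{\nabla_kF(k_{u,\omega},\beta)}{k-k_{u,\omega}}\geq-\varepsilon_n\qquad\text{for all }k\in\K_T(W_n^\top).
\]
If $F$ is also convex, the value at this local minimiser is within $\varepsilon_n$ of the global infimum.
\end{theo}
\begin{proof}
Fix $\varepsilon>0$ and choose $N$ with $2\gamma_N\leq\varepsilon$. Let $V$ be spanned by $A_n\omega$ and, for $j\leq N$, by $(W_n^\top)^j\omega$ and the columns of $W_n^ju$. For large $n$, uniformly in $(u,\omega)$ and $k$, Theorem \ref{thm:limit} gives $(u',\omega')\in\mathcal P_n$, orthogonal to $V$, with $\|k_{u',\omega'}-k\|\leq\varepsilon$. Since $u^\top u'=0$ and $\omega^\top A_n\omega'=0$, the curve
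\[(u_s,\omega_s)=\cos s\,(u,\omega)+\sin s\,(u',\omega')\]
stays in $\mathcal P_n$. Along it,
\[
k_{u_s,\omega_s}-k_{u,\omega}=\sin^2s\,(k_{u',\omega'}-k_{u,\omega})+\sin s\cos s\,(k_{u,\omega'}+k_{u',\omega}).
\]
By the choice of $V$, the terms of order at most $N$ in $k_{u,\omega'}+k_{u',\omega}$ vanish, so this function has norm at most $\varepsilon$. Use Taylor's inequality at $s$ and $-s$, average, divide by $s^2$ and let $s\to0$. Local minimality gives
\[0\leq\inner{\nabla_kF}{k_{u',\omega'}-k_{u,\omega}}+\varepsilon^2/2.\]
This proves the first claim. The second follows from convexity, since $\partial_\beta F=0$.
\end{proof}

\begin{rem}
Escaping along an unused direction is the classical argument for low-rank factorisations \cite{BM}. Here the parametrisation has no spare rank, and the reservoir supplies the direction. For the non-convex binary loss, only the first conclusion applies.
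\end{rem}

\section{Approximation error bounds}\label{sec:approx}
\subsection{Delay lines inside the reservoir}
The vector $c^{*k}\Omega$ produces a pulse on $\Omega$ after $k$ steps. However, its orbit never decays, so that it collects an unbounded amount of noise. We first construct pulses that avoid this.

\begin{lemma}\label{lem:delay}
There are $\xi_0,\xi_1,\ldots\in\mathcal F$ such that $\inner{\Omega}{c^j\xi_k}=\mathbf 1_{j=k}$, such that $c^j\xi_k\perp c^j\xi_l$ for $k\neq l$, and such that $\mu_k:=\sum_{j\geq0}\|c^j\xi_k\|^2$ satisfies
\[
\mu_k\leq\tfrac32(k+1)(k+2)\qquad\text{and}\qquad\limsup_{k\to\infty}\mu_k/k^2\leq\tfrac12 .
\]
\end{lemma}
\begin{proof}
Grade $\mathcal F$ by the number of letters $1$ minus the number of letters $2$, so that $c$ raises the degree by one. Fix $N$ and put
\[
X=\sum_{j=0}^Nc^{*j}c^j,\qquad J_k=\tau(c^kX^{-1}c^{*k})>0,\qquad\eta_k=\sum_{j=k}^NJ_j .
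\]
Since $\tau$ is a trace, $\eta_0=1$. By the grading, $\tau(c^kX^{-1}c^{*i})=0$ for $i\neq k$.

As $X\geq I$, the Neumann series of $X^{-1}$ converges geometrically, and we may apply the identity in (F1) term by term. Splitting $X^{-1}$ at a letter $c^*$ amounts to splitting the middle factor of $-X^{-1}XX^{-1}$. For $k\leq N$ we obtain
\begin{align*}
J_{k+1}&=\sum_{i\leq k}\tau(c^kX^{-1}c^{*i})\,\tau(c^{*(k-i)})-\sum_{i<j\leq N}\tau(c^kX^{-1}c^{*i})\,\tau(c^{*(j-1-i)}c^jX^{-1}c^{*(k+1)})\\
&=J_k(1-\eta_{k+1}).
\end{align*}
Hence $(J_k)$ is non-increasing and $J_j-J_{j+1}=\frac12(\eta_j^2-\eta_{j+1}^2-J_j^2)$. Summing over $k\leq j\leq N$ gives
\begin{equation}\label{eq:J}
J_k\geq\tfrac12(\eta_k^2-J_k\eta_k)=\tfrac12\eta_k\eta_{k+1}.
\end{equation}
In particular $J_0\geq\frac13$, and $\eta_{k+1}^{-1}-\eta_k^{-1}\geq\frac12$ for $k<N$. Thus $\eta_k\leq2/(k+2)$ and
\[
J_k=J_0\prod_{i=1}^k(1-\eta_i)\geq\frac{2}{3(k+1)(k+2)}.
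\]
Since \eqref{eq:J} also gives $\eta_{k+1}\leq\sqrt{2J_k}$, we have
\[
J_{k+1}^{-1/2}-J_k^{-1/2}\leq\frac{\eta_{k+1}}{2(1-\eta_{k+1})\sqrt{J_k}}\leq\frac{k+3}{\sqrt2\,(k+1)} .
\]
Therefore $J_k^{-1/2}\leq k/\sqrt2+O(\log(k+2))$, uniformly in $N\geq k$.

The vector $\xi=J_k^{-1}X^{-1}c^{*k}\Omega$ has degree $-k$ and satisfies $\inner{\Omega}{c^k\xi}=1$ and $\sum_{j\leq N}\|c^j\xi\|^2=1/J_k$. Let $\xi_k$ be a weak limit point of these vectors as $N\to\infty$. The bounds on $\mu_k$ follow by weak lower semicontinuity, and the orthogonality relations follow from the grading.
\end{proof}

These pulses allow one part of a model to be steered along a prescribed trajectory.

\begin{lemma}\label{lem:steer}
Let $U$ be an orthogonal operator on $E$. There is a model $C$ on $E\oplus(\mathcal F\otimes E)$ with the following property. For every sequence $(w_j)$ in $E$ for which the right-hand side below is finite, there is a vector $\zeta$ such that
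\[
C^j\zeta=(U^jw_j,\chi_j)\quad\text{for all }j\geq0,\qquad\sum_j\|\chi_j\|^2=\sum_j\mu_j\|w_{j+1}-w_j\|^2 .
\]
\end{lemma}
\begin{proof}
Operators on $\mathcal F$ act on the first tensor factor. Define
\[L_1(w,\chi)=(Uw,\ell_1\chi),\qquad L_2(w,\chi)=(0,\Omega\otimes w+\ell_2\chi).\]
These are isometries with orthogonal ranges. Their model is $C(w,\chi)=(Uw+\chi_\Omega,c\chi)$, where $\chi_\Omega\in E$ is the coefficient of $\Omega$ in $\chi$. Take
\[\zeta=\Big(w_0,\ \sum_k\xi_k\otimes U^{k+1}(w_{k+1}-w_k)\Big).\]
By Lemma \ref{lem:delay}, the coefficient of $\Omega$ in $\chi_j$ is $U^{j+1}(w_{j+1}-w_j)$. This gives the first claim by induction. The second follows from the orthogonality in that lemma.
\end{proof}

\subsection{Main result}
\begin{theo}\label{thm:main}
Let $0<g\leq1$, $T>0$ and $r\geq1$. Every square matrix $W$ with $\|W\|\leq g$, of any size, satisfies
\[\K_T(W^\top)\subset8\,\K_{g,T}.\]
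\end{theo}
\begin{proof}
\emph{Reduction to a shift.} Write $W^\top=gM$ and let $n'$ be its size. As $\K_{g,T}$ is closed, we may assume that $\|M\|<1$. The map $\omega\mapsto((I-M^*M)^{1/2}M^j\omega)_{j\geq0}$ is then an isometry into $E_+=\ell^2(\mathbb N,\R^{n'})$, and it intertwines $M$ with the backward shift $S$. It is thus enough to treat $\K_T(gS)$. Let $U$ be the backward shift on $E=\ell^2(\mathbb Z,\R^{n'})$, let $C$ be the model of Lemma \ref{lem:steer}, and let $P_+$ be the projection onto $E_+$.

\emph{Reduction to an infinite horizon.} Put $\delta=\frac1g-1+\frac1{2gT}>0$ and, for $M\in\{S,U,C\}$,
\[
\mathcal N(M,\omega)^2=\int_0^\infty e^{-2\delta t}\|e^{t(M-I)}\omega\|^2\mathrm{d}t=g\int_0^\infty e^{-t/T}\|e^{t(gM-I)}\omega\|^2\mathrm{d}t .
\]
We claim that for every $\omega\in E_+$ there is $\zeta$ such that
\begin{equation}\label{eq:claim}
P_+C^j\zeta=S^j\omega\quad\text{for all }j\geq0,\qquad\mathcal N(C,\zeta)\leq\tfrac92\,\mathcal N(S,\omega).
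\end{equation}
The first property shows that $(gC,\zeta)$ and $(gS,\omega)$ give the same filter for every $u$ with values in $E_+$. Moreover, every non-increasing function $a\geq0$ satisfies
\begin{equation}\label{eq:bathtub}
\int_0^\infty e^{-t/T}a(t)\mathrm{d}t\leq\int_0^Ta(t)\mathrm{d}t,
\end{equation}
because the weight is at most $1$ and has mass $T$. Hence
\[
\int_0^T\|e^{t(gC-I)}\zeta\|^2\mathrm{d}t\leq\frac eg\,\mathcal N(C,\zeta)^2\leq\frac{81e}{4}\int_0^T\|e^{t(gS-I)}\omega\|^2\mathrm{d}t .
\]
As $81e/4<64$, the theorem follows from \eqref{eq:claim}.

We normalise $\mathcal N(S,\omega)=1$. Since $\|e^{t(S-I)}\omega\|\geq e^{-2t}\|\omega\|$, we have $\|\omega\|^2\leq2(2+\delta)$. If $\delta\geq\frac18$, the vector $\zeta=(\omega,0)$ satisfies \eqref{eq:claim}, because $\mathcal N(U,\omega)^2\leq\|\omega\|^2/(2\delta)\leq17$. Assume from now on that $\delta<\frac18$.

\emph{Splitting the read-out.} Let $L=I-S$, let $P_0=I-S^*S$ be the projection onto the coordinate $0$, and define
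\[
A=\int_0^\infty e^{-2\delta t}e^{-tL^*}e^{-tL}\mathrm{d}t,\qquad K=A-S^*AS=\int_0^\infty e^{-2\delta t}e^{-tL^*}P_0e^{-tL}\mathrm{d}t .
\]
Then $\inner{\omega}{A\omega}=1$ and $(L+\delta)^*A+A(L+\delta)=I$. Since $L^*AL=L^*A+AL-K$, the last identity reads
\begin{equation}\label{eq:split}
I=L^*AL+2\delta A+K,
\end{equation}
where all three terms are positive semi-definite. Write $\omega=\omega'+\omega''$, with $\omega'=(L^*AL+2\delta A)\omega$ and $\omega''=K\omega$.

\emph{The first part needs no steering.} By \eqref{eq:split}, $\|L^*A\omega\|\leq1$ and $2\delta\|A\omega\|^2\leq1$. The operator $A(L+\delta)$ is normal, because its symmetric part is $I/2$. Thus $\|A(L+\delta)\omega\|=\|(L+\delta)^*A\omega\|$, and
\[
\|AL\omega\|\leq\|L^*A\omega\|+2\delta\|A\omega\|\leq1+\sqrt{2\delta}\leq\tfrac32 .
\]
Define $\Psi(p,p')=(I-U)^*p+\sqrt{2\delta}\,p'$ on $E\oplus E$. As $U^*=S^*$ on $E_+$, we have $\omega'=\Psi(AL\omega,\sqrt{2\delta}A\omega)$. Also $\Psi\Psi^*=(2+2\delta)I-U-U^*$. Therefore
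\[
\mathcal N(U,\omega')^2=\inner{\omega'}{(\Psi\Psi^*)^{-1}\omega'}\leq\|AL\omega\|^2+2\delta\|A\omega\|^2\leq\tfrac{13}4 .
\]
So $\zeta'=(\omega',0)$ satisfies $P_+C^j\zeta'=S^j\omega'$ and $\mathcal N(C,\zeta')\leq\sqrt{13}/2$.

\emph{The second part is erased after use.} Let $z(t)=e^{-tL}\omega$, let $z_0(t)$ be its coordinate $0$, and let $a(t)=e^{-2\delta t}\|z(t)\|^2$. Since $L+L^*=L^*L+P_0$, the function $e^{-2\delta t}\|z_0(t)\|^2$ is bounded by $-\dot a$, as well as by $a$. The coordinates of $\omega''$ satisfy
\[
f_m=\int_0^\infty e^{-2\delta t}\pi_m(t)z_0(t)\mathrm{d}t,\qquad\text{so that}\qquad\|f_m\|^2\leq\int_0^\infty\pi_m(t)e^{-2\delta t}\|z_0(t)\|^2\mathrm{d}t .
\]
Using $\sum_m(m+1)\pi_m(t)=1+t$ and $\int_0^\infty a=1$, we get
\[
\sum_{m\geq0}(m+1)\|f_m\|^2\leq\int_0^\infty(a-t\dot a)\,\mathrm{d}t=2 .
\]
Apply Lemma \ref{lem:steer} to $w_j=(\alpha_{j,m}f_m)_{m\geq0}$, where $\alpha_{j,m}=\min\big(1,\frac{m+1}{j+1}\big)$, and call the resulting vector $\zeta''$. The coordinate $m$ is damped only when $j>m$, that is, after $U^j$ has moved it out of $E_+$. Hence $P_+C^j\zeta''=S^j\omega''$. Moreover,
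\[
\sum_j\alpha_{j,m}^2\leq2(m+1),\qquad\sum_j\mu_j(\alpha_{j+1,m}-\alpha_{j,m})^2\leq\frac32\sum_{j\geq m}\frac{(m+1)^2}{(j+1)(j+2)}=\frac32(m+1).
\]
By \eqref{eq:poisson},
\[\mathcal N(C,\zeta'')^2\leq\sum_j\|C^j\zeta''\|^2\leq\frac72\sum_m(m+1)\|f_m\|^2\leq7.\]
Since $\sqrt{13}/2+\sqrt7<\frac92$, the vector $\zeta=\zeta'+\zeta''$ satisfies \eqref{eq:claim}.
\end{proof}

\begin{Cor}\label{cor:main}
Let $0<g\leq1$. Almost surely, there are $\varepsilon_n\to0$ with the following property. Let $H'$ be any hypothesis of any network, of any width, with $\|W\|\leq g$ and $\|u\|\leq\Lambda$. Then the reservoir $W_n$ has a hypothesis $H$ with $\|u\|\leq8\Lambda$ such that
\[
|\mathbb P(H(x)=1)-\mathbb P(H'(x)=1)|\leq\varepsilon_n\,\rho\,\|x\|_{L^2}\qquad\text{for every path }x .
\]
In particular, $R(H)\leq R(H')+\varepsilon_n\rho\,\mathbb E\|x\|_{L^2}$ for every distribution of the data.
\end{Cor}
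\begin{proof}
Combine \eqref{eq:label} with Theorems \ref{thm:limit} and \ref{thm:main}, and use that $\Phi$ is Lipschitz.
\end{proof}

\begin{rem}
Training $u$ is essential. Take $r=g=1$ and $T>1$, and freeze $u$ at an independent uniform unit vector. The largest available value of $k(t)^2$ is then $\|A_n^{-1/2}e^{t(W_n-I)}u\|^2$, whose integral over $[0,T]$ has mean $1$. This is the sum rule of \cite{GHS}. On the other hand, for $1\leq t\leq T$, a single neuron with weight $1-1/t$ achieves $k(t)^2\geq2e^{-2}/t$. Any factor $\kappa$ replacing $8$ would therefore satisfy $\mathbb E\kappa^{-2}\leq e^2/(2\log T)$.
\end{rem}

\subsection{Unstable gains}
To bound $\K_{g,T}$ from outside, we rescale time to $[0,1]$ through the isometry $D_Tk(s)=\sqrt T\,k(Ts)$.

\begin{lemma}\label{lem:ode}
Let $C=L_1+L_2^*$ be a model, let $g,T>0$, and let $z(s)=\sqrt Te^{sX}\omega$, where
\[
X=T(gC-I),\qquad Y=T(gL_1-I),\qquad Q=-(Y+Y^*).
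\]
Put $a=\|z\|^2$, $q=\inner{z}{Qz}$ and $f=-(X+Y^*)z$. Then
\[
\dot z=-Y^*z-f,\qquad\dot a=q-2\inner zf,\qquad\dot q\leq-\|f\|^2 .
\]
If $g\leq1$, then $Q\geq0$.
\end{lemma}
\begin{proof}
Only the inequality for $\dot q$ needs an argument. Expanding the products gives
\begin{align*}
X^*Q+QX+(X+Y^*)^*(X+Y^*)&=(X-Y)^*(X-Y)+YY^*-Y^*Y\\
&=g^2T^2(L_2L_2^*+L_1L_1^*-I)\leq0 .\qedhere
\end{align*}
\end{proof}

The restriction $g\leq1$ in Theorem \ref{thm:main} is sharp. The obstruction is an amplifying chain of the kind used in \cite{GHS}.

\begin{Prop}\label{prop:unstable}
For every $g>1$ there is $\kappa_g>0$ with the following property. For each $T\geq4$, there is a matrix $W$ with $\|W\|=g$ such that an inclusion $\K_T(W^\top)\subset\kappa\,\K_{g',T}$, for any gain $g'$ and any $\kappa>0$, forces $\kappa\geq\kappa_gT^{1/4}$.
\end{Prop}
\begin{proof}
Apply Lemma \ref{lem:ode} with gain $g'$ and $\int_0^1a\leq1$. The function $\psi(s)=s^2(1-s)^2$ satisfies $|\dot\psi|\leq2\sqrt\psi$ and $\ddot\psi\geq-1$. Two integrations by parts give
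\[
\int_0^1\psi\|f\|^2\leq\int_0^1\dot\psi q=-\int_0^1\ddot\psi a+2\int_0^1\dot\psi\inner zf\leq1+4\Big(\int_0^1\psi\|f\|^2\Big)^{1/2}.
\]
Hence $2\int_{1/4}^{3/4}|\inner zf|\leq\kappa_0$ for an absolute constant $\kappa_0$. On $[\frac14,\frac34]$, the function $a(s)+2\int_{1/4}^s\inner zf+\kappa_0$ dominates $a$ and has integral at most $1+\kappa_0$. It is concave, since its derivative is $q$, so its maximum is at most $4(1+\kappa_0)$. Every $k\in\K_{g',T}$ thus satisfies $\|k(t)\|^2\leq4(1+\kappa_0)/T$ almost everywhere on $[T/4,3T/4]$.

Now let $N=\lfloor T/2\rfloor$. Define $W^\top e_j=ge_{j+1}$ for $0\leq j<N$ and $W^\top e_N=0$, and take $\omega=e_0$. Since $\pi_j\leq(j+1)^{-1/2}$,
\[
\int_0^T\|e^{t(W^\top-I)}\omega\|^2\mathrm{d}t\leq\sum_{j\leq N}\frac{g^{2j}}{\sqrt{j+1}}=O_g\big(g^{2N}N^{-1/2}\big).
\]
Let $u$ feed one input coordinate to $e_N$. At time $N$, the component of $e^{t(W^\top-I)}\omega$ along $e_N$ is $g^N\pi_N(N)$, which is of order $g^NN^{-1/2}$. For the normalised filter, $\|k(N)\|^2$ is therefore at least a constant times $T^{-1/2}$. Comparing the two bounds gives the result.
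\end{proof}

\section{A study of the critical gain}\label{sec:critical}
\subsection{Information retained over long horizons}
\begin{notation}
Let $\mathcal W$ be the closure in $L^2([0,1],\R^r)$ of the set of functions $u^*U_sw(s)$. Here $(U_s)$ is a strongly continuous orthogonal group on a Hilbert space $E$, $u:\R^r\to E$ is a contraction, and $w:[0,1]\to E$ is a Lipschitz function with
\[
\mathcal E(w):=\int_0^1\Big(\|w(s)\|^2+\frac{s^2}2\|\dot w(s)\|^2\Big)\mathrm{d}s\leq1 .
\]
\end{notation}
The oscillation $U_s$ comes at no cost. The envelope $w$ can only vary cheaply on a time scale comparable to the age $s$ of the input.

\begin{theo}\label{thm:weber}
\begin{enumerate}
\item For all $g\leq1$ and $T>0$, one has $D_T\K_{g,T}\subset\sqrt{13}\,\mathcal W$.
\item For every $k\in\mathcal W$, one has $\mathrm{dist}(k,D_T\K_{1,T})\to0$ as $T\to\infty$.
\end{enumerate}
\end{theo}
\begin{proof}
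(1) We use Lemma \ref{lem:ode} with $\int_0^1a\leq1$. Let $(U_s)$ be the dilation of $e^{sY}$ given by (F5), let $P$ be the projection onto the original space, and put
\[w(s)=U_{-1}z(1)+\int_s^1U_{-t}f(t)\mathrm{d}t.\]
Variation of constants in $\dot z=-Y^*z-f$ gives $z(s)=PU_sw(s)$, so the rescaled filter is $u^*U_sw(s)$. Moreover, $\|\dot w\|=\|f\|$ and $\frac{\mathrm d}{\mathrm ds}\|w\|^2=-2\inner zf=\dot a-q$. Hence $\|w(s)\|^2=a(s)+\int_s^1q$. Since $\|f\|^2\leq-\dot q$ and $q\geq0$, integration by parts yields
\[\mathcal E(w)\leq\int_0^1a+2\int_0^1sq.\]
To bound the last integral, multiply $q\leq\dot a+2\sqrt a\,\|f\|$ by $s(1-s)$ and use
\[2s(1-s)\sqrt a\,\|f\|\leq3(1-s)a-\tfrac13s^2(1-s)\dot q.\]
After integrating by parts, we find
\[
\int_0^1s(1-s)q\leq\int_0^1(2-s)a+\int_0^1\Big(\frac{2s}3-s^2\Big)q .
\]
Thus $\int_0^1sq\leq6$ and $\mathcal E(w)\leq13$.

(2) It suffices to treat $k(s)=u^*U_sw(s)$. Apply Lemma \ref{lem:steer} with $U=U_{1/T}$ and $w_j=w(\min(j/T,1))$. The first component of $e^{sT(C-I)}\zeta$ is $\sum_j\pi_j(sT)U_{j/T}w_j$. By the law of large numbers for Poisson variables, it converges boundedly to $U_sw(s)$. By \eqref{eq:poisson} and Lemma \ref{lem:delay}, the squared $L^2[0,1]$-norm of the second component is at most
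\[
\frac1T\sum_j\mu_j\|w_{j+1}-w_j\|^2\leq\int_0^1\frac{\mu_{\lfloor sT\rfloor}}{T^2}\|\dot w(s)\|^2\mathrm{d}s\leq\int_0^1\frac{s^2}2\|\dot w(s)\|^2\mathrm{d}s+o(1).
\]
The vector $\zeta/\sqrt T$ therefore has noise integral at most $1+o(1)$ over $[0,T]$, and its rescaled filter tends to $k$. Normalising it completes the proof.
\end{proof}

\subsection{Comparison with dissipative networks}
Call $W$ \emph{dissipative} if $W+W^\top\leq2I$. This includes all contractions and all normal matrices with stable dynamics. Let $\mathcal D$ be the union of the sets $D_T\K_T(W^\top)$ over dissipative matrices of all sizes. It does not depend on $T$: its elements are the functions $u^\top z$ with $\|u\|\leq1$, $z(s)=e^{sY}\omega$, $Y+Y^\top\leq0$ and $\int_0^1\|z\|^2\leq1$.

\begin{Prop}\label{prop:diss}
One has $\mathcal D\subset\sqrt2\,\mathcal W$. For $r=1$, $\epsilon>0$ and $\varphi_\epsilon(s)=(s+\epsilon)^{-1/2}$, one has
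\[
\sqrt{\frac89}\,\frac{\varphi_\epsilon}{\|\varphi_\epsilon\|_{L^2}}\in\mathcal W,\qquad\text{whereas}\qquad\sup_{k\in\mathcal D}\inner{k}{\frac{\varphi_\epsilon}{\|\varphi_\epsilon\|_{L^2}}}\leq\frac{\pi\sqrt e}{\sqrt{\log(1+1/\epsilon)}} .
\]
In particular, $\mathcal W$ is not contained in any multiple of the closure of $\mathcal D$.
\end{Prop}
\begin{proof}
Take $z$ as above and put $a=\|z\|^2$. Let $(U_s)$ be the dilation given by (F5), with projection $P$, and set $w_0(s)=U_{-s}z(s)$. For $t\leq s$, we have $PU_sw_0(t)=z(s)$ and $\inner{w_0(t)}{w_0(s)}=a(s)$. The average $w(s)=2s^{-2}\int_0^stw_0(t)\mathrm{d}t$ therefore satisfies $PU_sw(s)=z(s)$ and
\[
\|w(s)\|^2=\frac4{s^4}\int_0^st^3a(t)\mathrm{d}t,\qquad s^2\|\dot w\|^2=4\|w_0-w\|^2=4(\|w\|^2-a).
\]
Hence $\int_0^1\|w\|^2\leq\frac43\int_0^1a$, and $\mathcal E(w)=3\int_0^1\|w\|^2-2\int_0^1a\leq2$. Approximating $w$ by the Lipschitz functions $w(\max(s,\eta))$, with $\eta\to0$, proves the first inclusion.

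Next, $s|\dot\varphi_\epsilon|\leq\varphi_\epsilon/2$ gives $\mathcal E(\varphi_\epsilon)\leq\frac98\|\varphi_\epsilon\|_{L^2}^2$. This proves the second claim, with $E=\R$ and $U_s=1$.

For the last bound, put $Y_1=Y-I/2$, $\Delta=(-Y_1-Y_1^\top)^{1/2}$ and $h(s)=\|\Delta e^{sY_1}\omega\|$. Every vector $y$ satisfies $\|y\|^2=\int_0^\infty\|\Delta e^{tY_1}y\|^2\mathrm{d}t$. Together with \eqref{eq:bathtub}, this gives $\int_0^\infty sh(s)^2\mathrm{d}s=\int_0^\infty e^{-s}a(s)\mathrm{d}s\leq1$. For $y=\int_0^1\varphi_\epsilon z$, we have
\[
\|\Delta e^{tY_1}y\|\leq\sqrt e\int_t^\infty\frac{h(s)}{\sqrt{s-t}}\,\mathrm{d}s=\sqrt e\int_1^\infty\frac{\sqrt t\,h(\lambda t)}{\sqrt{\lambda-1}}\,\mathrm{d}\lambda .
\]
Minkowski's inequality in $L^2(\mathrm dt)$ yields $\|y\|\leq\sqrt e\int_1^\infty\lambda^{-1}(\lambda-1)^{-1/2}\mathrm{d}\lambda=\pi\sqrt e$. Finally, $\|\varphi_\epsilon\|_{L^2}^2=\log(1+1/\epsilon)$.
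\end{proof}

\begin{Cor}
Let $r=1$. Let the label $v$ be uniform on $\{-1,1\}$, and let the input be $v$ times the path $t\mapsto(T-t+\epsilon T)^{-1/2}$, normalised in $L^2[0,T]$. Then:
\begin{enumerate}
\item every linear network has risk at least $\Phi(-\rho)$;
\item the least risk of the Gaussian reservoir of gain $1$ converges almost surely as $n\to\infty$, and its limit is at most $\Phi(-\sqrt{8/9}\,\rho)+o(1)$ as $T\to\infty$;
\item for every $T$, every dissipative network has risk at least $\Phi\big(-\pi\sqrt e\,\rho/\sqrt{\log(1+1/\epsilon)}\big)$, which tends to $\frac12$ as $\epsilon\to0$.
\end{enumerate}
\end{Cor}
\begin{proof}
By \eqref{eq:label}, the risk equals $\frac12\big(\Phi(-m-\beta)+\Phi(-m+\beta)\big)$, where $m=\rho\inner{D_Tk}{\varphi_\epsilon}/\|\varphi_\epsilon\|_{L^2}$. This is at least $\Phi(-|m|)$, with equality when $\beta=0$ and $m\geq0$. All filters satisfy $\|k\|_{L^2}\leq1$, which gives (1). Items (2) and (3) follow from Theorems \ref{thm:limit} and \ref{thm:weber} and Proposition \ref{prop:diss}.
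\end{proof}

\begin{rem}
We do not claim that the constants $8$, $\sqrt2$ and $\sqrt{13}$ are optimal. The main question left open is quantitative: how wide must the reservoir be, in terms of $T$ and $r$, for Corollary \ref{cor:main} to hold with a given accuracy?
\end{rem}

\end{document}
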